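# A (1 + ln 2ω)-Approximation for Joint Resource Dimensioning and Placement of Dependable Virtualized Services

Claude

*Autonomous unpublished manuscript*

***Abstract*—Virtualized services in a mobile edge cloud can be protected by active replicas or by standby instances that share spare capacity. Zhao and Dán formulated the problem of dimensioning the cloud and placing such services at minimum energy, for single node failures and an unrestricted supply of nodes. They gave the approximation ratio $3H_{|\mathcal F|}$, where $|\mathcal F|$ is the number of primary instances. We give a deterministic polynomial time algorithm with ratio $1+\ln(2\omega)$, where $\omega\le|\mathcal F|$ is the largest number of services that one node can execute. The ratio applies only to the base energy of the nodes, and it is optimal up to an additive $O(\ln\ln\omega)$ unless P = NP. A randomized variant has expected ratio $1+\ln\omega+o(1)$ as $\omega\to\infty$. Up to a factor $1+\varepsilon$, the deterministic bound extends to heterogeneous demands for a fixed number of resources.**

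## I. Introduction

Mobile edge computing (MEC) lets an operator run virtualized services (VSs) close to the devices that use them. Some of these services must survive the failure of the node that hosts them. A critical service does so by running two instances at once. A stateful service keeps a standby instance, which needs a computational resource only after its primary instance has failed. Standbys whose primaries run on different nodes can therefore share a resource.

Zhao and Dán [1] captured these requirements in the joint resource dimensioning and placement (RDP) problem. It asks which nodes to open and where to place the instances so that the energy consumption is minimal. Their main result is the approximation ratio $3H_{|\mathcal F|}$, where $H_k$ is the $k$th harmonic number and $|\mathcal F|$ is the number of primary instances.

Sharing is what separates the RDP problem from classical covering problems. Whether a node can accept a group of standbys depends on where their primaries are, so the capacity constraints are quadratic. One can avoid these constraints by placing the primaries first and then duplicating nodes, but this doubles the leading term of the ratio.

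In this paper we show that the standbys need only cost an additive constant. Let $\omega$ be the largest number of VSs that one node can execute. For every feasible solution with base energy $E_b^\star$ and execution energy $E_x^\star$, our deterministic algorithm returns a solution with energy at most
$$(1+\ln(2\omega))\,E_b^\star+E_x^\star .$$
This ratio is below $3H_{|\mathcal F|}$ on every instance, and for given hardware it stays bounded as the number of services grows. With at most 16 cores per node and $|\mathcal F|=500$, as in the evaluation in [1], the guarantee improves from about $20.4$ to less than $4.47$. The leading constant $1$ is optimal, both in $\ln\omega$ and in $\ln|\mathcal F|$, unless P = NP.

The algorithm samples nodes from a linear program (LP) and tries to match the unprotected services of each node to spare resources elsewhere. It duplicates a node only if no such matching exists. By Hall's theorem, the cost of the duplicate can then be divided among many services, and the total of these shares adds only a constant to the ratio.

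We discuss earlier work in Section II and state the model in Section III. Section IV gives lower bounds, and Section V presents the algorithm and its analysis. Section VI treats large nodes and heterogeneous resource requirements, and Section VII concludes.

## II. Related Work

The closest work is [1], which combines Lagrangian relaxation, greedy facility location and a matching step for the standbys. We keep its model and its idea of opening a duplicate node when a matching fails. We are not aware of a later published improvement of its ratio.

A second line of work concerns covering problems. The greedy algorithm has ratio $H_k$ for weighted set cover and multicover with sets of size at most $k$ [2], [3], and it extends to non-metric facility location [4]. Applying it to the primaries and duplicating every node gives the ratio $2H_\omega$ for the RDP problem, which exceeds our ratio for every $\omega$. Without stateful services no duplication is needed, so our contribution concerns instances with standbys.

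Shared backups have been studied for geographically distributed data centers [5] and for online packing into identical bins [6]. The algorithm in [6] leaves room for one promoted replica in a standby bin, and lets a primary bin and a standby bin have at most one item in common. We use the same device for shared resources. Fault-tolerant facility placement [7], [8] admits constant ratios, but it assumes metric costs and has no shared capacity.

In terms of technique, we build on Young's sampling scheme for facility location [9], which also confines the logarithmic loss to the opening costs. We combine it with rounding followed by alteration [10], [11] and with the method of conditional expectations [12]. The new ingredients are the relaxation of the shared capacity constraints and the charging argument in Lemmas 4 and 5.

## III. System Model and Problem Formulation

### A. Infrastructure and Services

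We use the model of [1], written in terms of sets. A *class* $g\in\mathcal G$ is a pair of a location and a node type. Any number of nodes of a class may be opened. Each has an integer capacity $\omega_g\ge1$ and a base energy consumption $p_g$. Executing a primary instance of VS $f$ on it consumes $p_{f,g}$. All energies are non-negative rationals.

The set of VSs is $\mathcal V=\mathcal F_l\cup\mathcal F_n\cup\mathcal F_h$, and $N=|\mathcal V|\geq 1$.

- A *non-critical stateless* VS $f\in\mathcal F_l$ needs $r_f=1$ primary instance.
- A *stateful* VS $f\in\mathcal F_n$ needs $r_f=1$ primary instance and one secondary (standby) instance.
- A *critical* VS $f\in\mathcal F_h$ needs $r_f=2$ primary instances.

The set $\mathcal F$ of [1] lists critical VSs twice, so $|\mathcal F|=\sum_f r_f$.

A class is *admissible* for $f$ if it meets the delay requirement of $f$. We assume that every VS has an admissible class, as otherwise there is no solution. A set $S\subseteq\mathcal V$ *fits* class $g$ if $|S|\le\omega_g$ and $g$ is admissible for all members of $S$. We denote by $\omega$ the largest size of a set that fits some class. Thus $\omega\le\min\{N,\max_g\omega_g\}$.

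### B. Placement Model and Problem Formulation

A solution opens nodes and places all instances on them, with the instances of each VS on distinct nodes. Let $g(i)$ be the class of node $i$, and let $P_i$ be the set of VSs with a primary on $i$. Let $Q_{j,i}$ be the set of stateful VSs with the primary on $j$ and the secondary on $i$. These are the VSs that $i$ takes over when $j$ fails. The solution is feasible if
$$P_i\cup Q_{j,i}\ \text{ fits } g(i)\qquad\text{for all open nodes } i,j. \tag{1}$$
The RDP problem is to find a feasible solution that minimizes
$$E=E_b+E_x,\qquad E_b=\sum_i p_{g(i)},\qquad E_x=\sum_i\sum_{f\in P_i}p_{f,g(i)} .$$

To obtain a finite integer program, [1] allows $\lceil m_g/\omega_g\rceil+1$ nodes of class $g$, where $m_g$ is the sum of $r_f$ over the VSs for which $g$ is admissible. The following constructive form of [1, Lemma 1] lets us ignore this limit while computing a solution.

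**Lemma 1.** *A feasible solution can be converted in polynomial time, without increasing its energy, into a feasible solution with at most $\lceil m_g/\omega_g\rceil+1$ nodes of each class $g$.*

*Proof.* Close all empty nodes and treat the classes one at a time. Suppose that class $g$ has more than $c+1$ nodes, where $c=\lceil m_g/\omega_g\rceil$. Then $c\ge1$. Replace these nodes by nodes $1,\dots,c+1$.

List the primaries in class $g$, together with the secondaries in class $g$ whose primaries are in other classes. The list has at most $m_g$ entries. Order it so that two primaries of the same VS are adjacent. If $c\ge2$, deal the list cyclically to nodes $1,\dots,c$. If $c=1$, put the list on node 1, except that the second of two primaries of a VS goes to node 2. In both cases, move to node $c+1$ the secondary of every VS whose primary is in class $g$.

The instances of each VS remain on distinct nodes. Nodes $1,\dots,c$ hold at most $\omega_g$ instances each. If $c=1$, so does node 2, because $m_g\le\omega_g$. If $c\ge2$, node $c+1$ holds no primary and takes over at most $\omega_g$ VSs from any one node. Nodes of other classes only lose secondaries, and the primaries of their remaining secondaries have not moved. Hence (1) holds. Finally, $E_x$ is unchanged and $E_b$ has not increased. □

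## IV. Complexity Analysis

We use two results on unweighted set cover. Trevisan [13] showed that, for a constant $c_0$ and all sufficiently large $k$, the problem with sets of size at most $k$ is NP-hard to approximate within $\ln k-c_0\ln\ln k$. Dinur and Steurer [14] showed that, for every $\varepsilon>0$, the problem with $N$ elements is NP-hard to approximate within $(1-\varepsilon)\ln N$. A variant of the reduction in [1] transfers both results.

**Proposition 1.** *Even if all VSs are stateful, it is NP-hard*

1. *to approximate the RDP problem within $\ln k-c_0\ln\ln k$ when all capacities are at most $k$, for sufficiently large $k$;*
2. *to approximate it within $(1-\varepsilon)\ln|\mathcal F|$, for any fixed $\varepsilon>0$;*
3. *to solve it exactly when all capacities equal one.*

*Proof.* Create a stateful VS for each element. For each set create a class that is admissible exactly for the members of the set, with $p_g=1$ and $p_{f,g}=0$.

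For claims 1 and 2, let the capacity of each class be the size of its set. Add an auxiliary class that is admissible for all VSs, with capacity 1, $p_g=0$ and $p_{f,g}=1$. A cover of size $s$ gives a solution with energy $s$, in which every secondary has its own auxiliary node. Conversely, given a solution, take the sets of its non-auxiliary nodes, and add one covering set for each primary on an auxiliary node. This is a cover of size at most $E$. The reduction therefore preserves approximation ratios.

For claim 3, omit the auxiliary class and set all capacities to one. The primaries occupy $N$ nodes, which by (1) hold no secondaries. The other nodes must thus form a cover. Any cover suffices for the secondaries, since $|Q_{j,i}|\le1$. The optimum is therefore $N$ plus the minimum size of a cover. □

By claim 3, the familiar set cover ratio $1+\ln\omega$ cannot hold for the RDP problem for all $\omega$ unless P = NP.

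## V. Approximation Algorithm based on Configuration Rounding

We first introduce the LP that serves as our lower bound. We then describe the configuration rounding and matching (CRM) algorithm and bound its approximation ratio.

### A. Configuration LP with Shared Capacity

A *configuration* is a triple $C=(g_C,S_C,B_C)$ such that

- $S_C$ fits $g_C$;
- $B_C\subseteq\mathcal F_n\setminus S_C$ and $S_C\cup B_C\ne\emptyset$;
- $S_C\cup\{f\}$ fits $g_C$ for every $f\in B_C$.

A node with this configuration reserves a resource for each VS in $S_C$, and can also execute any one VS of $B_C$. The set $B_C$ may be much larger than $\omega$.

For weights $z_C\ge0$ define
$$Y(z)=\sum_C z_C\,p_{g_C},\qquad X(z)=\sum_C z_C\sum_{f\in S_C}p_{f,g_C}.$$
For a rational $\rho>0$, the problem $\mathrm{LP}(\rho)$ is to minimize $\rho Y(z)+X(z)$ subject to
$$\sum_{C:f\in S_C}z_C=r_f\quad(f\in\mathcal V),\qquad\quad \sum_{C:f\in B_C}z_C=1\quad(f\in\mathcal F_n). \tag{2}$$

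**Proposition 2.** *If a feasible RDP solution has energies $E_b^\star$ and $E_x^\star$, then $\mathrm{Opt}(\mathrm{LP}(\rho))\le\rho E_b^\star+E_x^\star$.*

*Proof.* Subsets of fitting sets fit. Hence, by (1), each non-empty node $i$ defines the configuration $(g(i),P_i,\bigcup_jQ_{j,i})$. Let $z_C$ count the nodes with configuration $C$. Then (2) holds, $Y(z)\le E_b^\star$ and $X(z)=E_x^\star$. □

**Lemma 2.** *An optimal solution of $\mathrm{LP}(\rho)$ with $O(N|\mathcal G|)$ positive weights can be computed in polynomial time.*

*Proof.* We use a compact LP. For each class $g$ and each $e\in\{0,1\}$, introduce non-negative variables $y_{g,e}$, $x_{f,g,e}$ and $x'_{f,g,e}$. Both $x_{f,g,e}$ and $x'_{f,g,e}$ are zero unless $g$ is admissible for $f$. Moreover, $x'_{f,g,e}$ is zero unless $e=1$ and $f\in\mathcal F_n$. Minimize $\rho\sum p_gy_{g,e}+\sum p_{f,g}x_{f,g,e}$ subject to
$$x_{f,g,e}+x'_{f,g,e}\le y_{g,e},\qquad \sum_f x_{f,g,e}\le(\omega_g-e)\,y_{g,e},$$
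$$\sum_{g,e}x_{f,g,e}=r_f\quad(f\in\mathcal V),\qquad\sum_{g}x'_{f,g,1}=1\quad(f\in\mathcal F_n).$$
A solution of (2) gives a solution of this LP with the same value: add up the weights within each class, using $e=1$ exactly for the configurations with $B_C\neq\emptyset$.

For the converse we use the wrap-around rule [15]. Fix $(g,e)$ with $y_{g,e}>0$. Lay half-open arcs of lengths $x_{f,g,e}$ end to end around a circle of circumference $y_{g,e}$. Every point lies in at most $\omega_g-e$ of these *first* arcs. Give each $f$ a *second* arc of length $x'_{f,g,e}$, starting where its first arc ends. The two arcs of $f$ are disjoint.

The endpoints cut the circle into $O(N)$ pieces. For each piece, let $S$ and $B$ be the sets of VSs whose first and second arcs, respectively, contain it. Unless both are empty, $(g,S,B)$ is a configuration, and we add the length of the piece to its weight. The resulting weights satisfy (2), and their value is at most that of the compact solution. □

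### B. Approximation Algorithm

**Sampling of nodes:** Let $q=1/(2N)$. For $D\ge1$, let $\kappa(D)$ be the least integer $k\ge0$ with $D(1-q)^k\le1$.

**Lemma 3.** *For $D\ge1$ and $k=\kappa(D)$ we have $kq+D(1-q)^k\le1+\ln D$.*

*Proof.* For $D=1$ equality holds. Otherwise $k\ge1$, and $w=D(1-q)^{k-1}$ satisfies $1<w\le1/(1-q)$. The left-hand side equals $(k-1)q+1+(1-q)(w-1)$, and
$$(1-q)(w-1)\le\frac{w-1}{w}\le\ln w\le\ln D-(k-1)q.\qquad\square$$

We set
$$K=\kappa(2\omega),\qquad \rho=Kq+2\omega(1-q)^K\le1+\ln(2\omega), \tag{3}$$
and let $z$ be an optimal solution of $\mathrm{LP}(\rho)$. Since configurations are non-empty, (2) gives $\sum_Cz_C\le\sum_fr_f+|\mathcal F_n|\le2N$.

Consider $K$ independent rounds. Each round draws configuration $C$ with probability $qz_C$, and is *blank* with the remaining probability. If round $k$ draws $(g_k,S_k,B_k)$, we open a node of class $g_k$ and call it node $k$. For a blank round we put $S_k=B_k=\emptyset$ and $p_{g_k}=0$. For each VS define
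$$A_f=\{k:f\in S_k\},\qquad Z_f=\{k:f\in B_k\},\qquad a_f=|A_f|,\qquad b_f=|Z_f|.$$
Let $A'_f$ consist of the first $\min\{r_f,a_f\}$ elements of $A_f$.

**Placement of the instances:** Algorithm 1 turns any outcome of the rounds into a solution. The difficult VSs are the stateful ones that are sampled exactly once. We group them by their primary node, as
$$U_k=\{f\in\mathcal F_n:A_f=\{k\}\}.$$
A set $U\subseteq\mathcal F_n$ is *matchable* if each $f\in U$ can be assigned a node of $Z_f$ so that these nodes are distinct. This is a bipartite matching problem.

> **Algorithm 1: Placement for given rounds**
>
> 1. For each $f$, place a primary on every node of $A'_f$. Place each missing primary alone on a new node, of an admissible class that minimizes $p_g+p_{f,g}$.
> 2. For each $f\in\mathcal F_n$ with $a_f\ge2$, place the secondary on the second node of $A_f$.
> 3. For each $f\in\mathcal F_n$ with $a_f=0$, place the secondary on any node of $Z_f$. If $Z_f=\emptyset$, place it alone on a new node, of an admissible class that minimizes $p_g$.
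> 4. For each $k$, if $U_k$ is matchable, place its secondaries according to a matching. Otherwise open a new node of class $g_k$, the *twin* of $k$, and place them all there.

**Proposition 3.** *Algorithm 1 returns a feasible solution.*

*Proof.* All instances are placed. The instances of a VS are on distinct nodes because $A_f\cap Z_f=\emptyset$. A new node holds either one instance in an admissible class, or the secondaries of a set $U_k\subseteq S_k$ in class $g_k$. It therefore satisfies (1).

Now consider a sampled node $k$ and any node $j$. The primaries on $k$, and the secondaries placed on $k$ in step 2, belong to $S_k$. All other secondaries on $k$ belong to $B_k$, and at most one of them has its primary on $j$. Indeed, a node $j$ opened in step 1 holds only one primary, and for a sampled node $j$ the matching of $U_j$ uses $k$ at most once. Thus $P_k\cup Q_{j,k}$ is contained in $S_k$, or in $S_k\cup\{f\}$ for some $f\in B_k$. In either case it fits $g_k$. □

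**Deterministic choice of the rounds:** By (2), the numbers $z_C/r_f$ form a probability distribution on the configurations with $f\in S_C$. Define the corresponding averages
$$\pi_f=\frac1{r_f}\sum_{C:f\in S_C}z_C\,p_{g_C},\qquad \xi_f=\frac1{r_f}\sum_{C:f\in S_C}z_C\,p_{f,g_C}.$$
Since $|S_C|\le\omega$, they satisfy
$$\sum_fr_f\pi_f\le\omega Y(z),\qquad\sum_fr_f\xi_f=X(z). \tag{4}$$
Writing $x^+=\max\{x,0\}$, we charge VS $f$ the amount
$$\phi_f=\sum_{k\in A'_f}p_{f,g_k}+(r_f-a_f)^+(\pi_f+\xi_f)+\sigma_f,$$
where
$$\sigma_f=\begin{cases}\pi_f&\text{if } f\in\mathcal F_n \text{ and } a_f=b_f=0,\\ p_{g_k}/(b_f+1)&\text{if } f\in\mathcal F_n\text{ and }A_f=\{k\},\\ 0&\text{otherwise.}\end{cases}$$
The CRM algorithm chooses the rounds so as to control the estimator
$$\Phi=\sum_{k=1}^Kp_{g_k}+\sum_{f\in\mathcal V}\phi_f .$$

> **Algorithm 2: CRM**
>
> 1. Compute $K$ and $\rho$ by (3), and solve $\mathrm{LP}(\rho)$.
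> 2. For $k=1,\dots,K$, fix round $k$ to the outcome of positive probability that minimizes the expectation of $\Phi$ given rounds $1,\dots,k$.
> 3. Run Algorithm 1 and apply Lemma 1.

### C. Approximation Ratio Bound

**Lemma 4.** *For every outcome of the rounds, the solution of Algorithm 1 has energy at most $\Phi$.*

*Proof.* The base energy of the sampled nodes and the execution energy on them appear in $\Phi$ explicitly. A minimum is at most an average. Hence a new node in step 1 costs at most $\pi_f+\xi_f$, including execution, and a new node in step 3 costs at most $\pi_f$.

It remains to pay for the twins. If $U_k$ is not matchable, Hall's theorem [16] gives a non-empty set $U\subseteq U_k$ with $|\bigcup_{f\in U}Z_f|<|U|$. Every $f\in U$ then has $b_f+1\le|U|$, and so
$$\sum_{f\in U_k}\sigma_f\ \ge\ \sum_{f\in U}\frac{p_{g_k}}{b_f+1}\ \ge\ p_{g_k}.$$
The sets $U_k$ are disjoint, so no charge is used twice. □

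A stateful VS is sampled exactly once with probability $Kq(1-q)^{K-1}$. This is about $\ln(2\omega)$ times the probability that it is not sampled at all. The next lemma shows that the divisor $b_f+1$ cancels this factor.

**Lemma 5.** *For any $z\ge0$ that satisfies (2), we have $\mathbb E[\Phi]\le\rho Y(z)+X(z)$.*

*Proof.* Fix $f$. In each round, $f\in S_k$ with probability $r_fq$. If $f$ is stateful, then $f\in B_k$ with probability $q$, and the two events are disjoint.

Condition on $A_f$ and $Z_f$. A round $k\in A_f$ then draws a configuration $C$ with $f\in S_C$ with probability $z_C/r_f$. Thus $p_{g_k}$ and $p_{f,g_k}$ have conditional means $\pi_f$ and $\xi_f$. Since $|A'_f|+(r_f-a_f)^+=r_f$, we obtain
$$\mathbb E[\phi_f]=r_f\xi_f+h_f\pi_f .$$
Here $h_f=\mathbb E[(r_f-a_f)^+]$ for $f\notin\mathcal F_n$, while for $f\in\mathcal F_n$
$$h_f=\Pr[a_f=0]+\Pr[a_f=b_f=0]+\sum_{b=0}^{K-1}\frac{\Pr[a_f=1,\ b_f=b]}{b+1}.$$
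Put $u=(1-q)^K$ and $v=(1-2q)^K$. With the convention $0^0=1$, the binomial theorem gives
$$\sum_{j=1}^K\binom Kjq^j(1-2q)^{K-j}=u-v. \tag{5}$$

If $f\in\mathcal F_l$, then $h_f=u$.

If $f\in\mathcal F_h$, then $h_f=2v+2Kq(1-2q)^{K-1}$. Keeping only the term $j=1$ in (5) shows that $h_f\le2u$.

If $f\in\mathcal F_n$, then
$$\frac{\Pr[a_f=1,\ b_f=b]}{b+1}=\frac K{b+1}\binom{K-1}bq^{b+1}(1-2q)^{K-1-b}=\binom K{b+1}q^{b+1}(1-2q)^{K-1-b}.$$
By (5) these terms sum to $u-v$, and hence $h_f=u+v+(u-v)=2u$.

In all cases $h_f\le2ur_f$. The sampled nodes have expected base energy $KqY(z)$. By (4) and (3),
$$\mathbb E[\Phi]\le KqY(z)+X(z)+2u\omega Y(z)=\rho Y(z)+X(z).\qquad\square$$

We can now prove the main result.

**Theorem 1.** *The CRM algorithm returns a feasible solution of the RDP problem whose energy satisfies*
$$E\le(1+\ln(2\omega))\,E_b^\star+E_x^\star$$
*for the energies $E_b^\star$ and $E_x^\star$ of every feasible solution. In particular, $E\le(1+\ln(2\omega))\,\mathrm{Opt}(\mathrm{RDP})$.*

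*Proof.* Feasibility follows from Proposition 3 and Lemma 1. In step 2 of Algorithm 2, the current conditional expectation of $\Phi$ is an average over the outcomes of the next round. Choosing the best outcome cannot increase it, so the final value of $\Phi$ is at most $\mathbb E[\Phi]$. Lemmas 1, 4 and 5 and Proposition 2 now give
$$E\le\mathbb E[\Phi]\le\mathrm{Opt}(\mathrm{LP}(\rho))\le\rho E_b^\star+E_x^\star .$$
The bound on $\rho$ in (3) completes the proof. □

**Lemma 6.** *The CRM algorithm is deterministic and runs in polynomial time.*

*Proof.* By (3) there are $K\le2N(1+\ln(2\omega))$ rounds. By Lemma 2, the LP is solved in polynomial time and each round has $O(N|\mathcal G|)$ outcomes.

To compute a conditional expectation of $\phi_f$, condition further on how many of the remaining rounds belong to $A_f$ and to $Z_f$. There are $O(K^2)$ cases, with multinomial probabilities. In each case the expectation is obtained by substituting $\pi_f$ and $\xi_f$ for the undetermined values $p_{g_k}$ and $p_{f,g_k}$. Each remaining round also contributes $qY(z)$ to the first sum in $\Phi$. All numbers are rationals of polynomial length. Finally, Algorithm 1 solves at most $K$ matching problems. □

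## VI. Extensions

### A. Nodes with Large Capacity

For large $\omega$, the additive $\ln2$ in Theorem 1 can be removed by placing the unsampled VSs in groups.

**Theorem 2.** *For RDP instances with $\omega\ge2$, a randomized algorithm with expected polynomial running time always returns a feasible solution, and its energy satisfies*
$$\mathbb E[E]\le\left(1+\ln\omega+O\big((\ln\omega)^{-1/3}\big)\right)E_b^\star+E_x^\star$$
*for the energies $E_b^\star$ and $E_x^\star$ of every feasible solution. The implied constant is absolute.*

We prove this in the appendix.

### B. Heterogeneous Resource Requirements

Heterogeneous requirements and schedulability constraints are proposed as extensions in [1]. We model them by changing which sets fit a class, while keeping (1) and the unrestricted supply of nodes. We assume that subsets of fitting sets fit, and that every VS alone fits some class. Here $\omega$ may be any known integer upper bound on the size of a fitting set, for example $N$.

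**Theorem 3.** *Under these assumptions, the following bounds are achievable in deterministic polynomial time, relative to every feasible solution.*

1. *Suppose that $\omega$ is fixed and that fitting can be tested in polynomial time. Then $E\le(1+\ln(2\omega))E_b^\star+E_x^\star$.*
2. *Fix a number $R$ of resources and a rational $\varepsilon>0$. Given demands $\mathbf s_{f,g}\in\mathbb Q_{\ge0}^R$ and capacities $\mathbf w_g\in\mathbb Q_{\ge0}^R$, let $S$ fit $g$ when $g$ is admissible for its members and $\sum_{f\in S}\mathbf s_{f,g}\le\mathbf w_g$. Then $E\le(1+\varepsilon)(1+\ln(2\omega))E_b^\star+E_x^\star$.*

*Proof.* Lemma 1 is not needed here. Apart from Lemma 2, the arguments of Section V use only the stated assumptions. They turn any solution $z$ of (2) of polynomial size into a feasible solution with $E\le\rho Y(z)+X(z)$. It thus suffices to solve $\mathrm{LP}(\rho)$. Its dual has free variables $\alpha_f$ and $\beta_f$, and maximizes $\sum_fr_f\alpha_f+\sum_{f\in\mathcal F_n}\beta_f$ subject to
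$$\mathrm{val}(C):=\sum_{f\in S_C}(\alpha_f-p_{f,g_C})+\sum_{f\in B_C}\beta_f\le\rho\,p_{g_C}\qquad\text{for all } C. \tag{6}$$
We may include the triples with $S_C=B_C=\emptyset$, since they satisfy (6) trivially.

In case 1, enumerate $g_C$ and $S_C$. The best $B_C$ consists of all stateful $f\notin S_C$ with $\beta_f>0$ for which $S_C\cup\{f\}$ fits. This separates (6) exactly, so the ellipsoid method yields an optimal $z$ of polynomial size [17].

In case 2, fix $g$. Enumerate the coordinatewise maximum $\mathbf h\le\mathbf w_g$ of the demands in $B_C$, taking $\mathbf h=\mathbf 0$ if $B_C$ is empty. There are at most $(N+1)^R$ candidates. Consider only VSs for which $g$ is admissible. Put $\gamma_f=\beta_f^+$ if $f$ is stateful and $\mathbf s_{f,g}\le\mathbf h$, and put $\gamma_f=0$ otherwise. Taking $B_C=\{f\notin S_C:\gamma_f>0\}$, we must maximize
$$\sum_f\gamma_f+\sum_{f\in S_C}(\alpha_f-p_{f,g}-\gamma_f)\qquad\text{subject to}\qquad\sum_{f\in S_C}\mathbf s_{f,g}\le\mathbf w_g-\mathbf h .$$
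This is a non-negative constant plus an $R$-dimensional knapsack problem. For fixed $R$ and $\varepsilon$, the latter can be approximated within $1+\varepsilon$ in polynomial time [18]. Hence we either find a violated constraint (6), or certify that $(\alpha,\beta)$ is feasible for the dual of $\mathrm{LP}((1+\varepsilon)\rho)$.

We now use approximate separation as in [19]. Let $\Lambda=\mathrm{Opt}(\mathrm{LP}((1+\varepsilon)\rho))$. For a threshold $\tau$, run the ellipsoid method on (6) together with the constraint that the dual objective is at least $\tau$. If a point is accepted, then $\tau\le\Lambda$. Otherwise, polynomially many constraints (6) already exclude all objective values of at least $\tau$. The zero vector satisfies these constraints, so by duality their configurations support a solution of (2) with value below $\tau$.

Binary search on $\tau$ thus gives $\rho Y(z)+X(z)\le\Lambda+\eta$, in time polynomial in the input size and $\log(1/\eta)$. By Proposition 2, $E\le(1+\varepsilon)\rho E_b^\star+E_x^\star+\eta$. Choose $\eta<1/\Delta$, where $\Delta$ is a common denominator of all $p_g$, $p_{f,g}$ and $(1+\varepsilon)\rho p_g$. All other terms of the inequality are multiples of $1/\Delta$, so it also holds without $\eta$. □

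## VII. Conclusion

We have shown that the RDP problem has a deterministic approximation ratio of $1+\ln(2\omega)$, and that the leading constant cannot be improved unless P = NP. Shared standbys thus add only a constant to the classical set cover guarantee. An additive gap of $O(\ln\ln\omega)$ remains between our upper and lower bounds. The results are worst-case guarantees, and we have not evaluated the algorithms experimentally. The analysis relies on single node failures and on the freedom to open a twin at the same location. Simultaneous failures, failures of whole locations and hard limits on the number of nodes per location are not covered.

## Appendix: Proof of Theorem 2

*Proof.* By Theorem 1 we may assume that $\omega$ exceeds a suitable constant. Put $\ell=\ln\omega$, $K=\kappa(\omega)+1$ and $T=Kq$. The definition of $\kappa$, together with $q\le-\ln(1-q)\le q/(1-q)$ and $q\le1/(2\omega)$, gives
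$$(1-q)^{K-1}\le\frac1\omega,\qquad T\le\ell+\frac1\omega,\qquad\frac{(K-1)q}{1-q}\ge\ell. \tag{7}$$

**Algorithm.** Let $z$ satisfy (2). Draw $K$ *early* rounds and open their nodes. The sets $A_f$ and $Z_f$ refer to these rounds only. Then draw *late* rounds until every VS of $\mathcal F_l\cup\mathcal F_n$ has appeared in some $S_k$. Open the node of a late round only if such a VS appears in $S_k$ for the first time.

Place the primary of each VS of $\mathcal F_l\cup\mathcal F_n$ on the first node $k$ whose set $S_k$ contains it. Treat the critical VSs, and the secondaries of VSs with $a_f\ge2$, as in Algorithm 1. For every opened node $k$, early or late, let $U_k$ be the set of stateful VSs with the primary on $k$ and $a_f\le1$. Apply step 4 of Algorithm 1 to these sets. Feasibility follows as in Proposition 3.

Let $\lambda(0)=0$, and let $\lambda(D)=1+\ln D$ for $D\ge1$. By Lemma 3, for $D\geq 1$,
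$$q\sum_{t\ge0}\min\{1,D(1-q)^t\}=\kappa(D)q+D(1-q)^{\kappa(D)}\le\lambda(D). \tag{8}$$
A union bound and (8) with $D=N$ show that the expected number of late rounds is at most $2N\lambda(N)$.

**Execution energy and critical VSs.** A VS in $\mathcal F_l\cup\mathcal F_n$ has expected execution energy $\xi_f$. For a critical VS, the proof of Lemma 5 bounds the expected execution energy plus the base energy of its new nodes by $2\xi_f+h_f\pi_f$. By (7),
$$h_f\le2(1+T)(1-2q)^{K-1}\le2(1+T)/\omega^2 .$$
By (4), all these contributions total at most $X(z)+(1+T)Y(z)/\omega$.

**Sampled nodes and twins.** Fix a configuration $C$ and consider $K-1$ independent rounds. Let $W$ be the set of members of $S_C\cap(\mathcal F_l\cup\mathcal F_n)$ that appear in none of the sets $S_k$ of these rounds. Put $M=|W|$, so that $\mathbb E[M]\le1$ by (7). Let $J$ be the indicator that $W\cap\mathcal F_n$ is not matchable using these rounds.

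Suppose that an early round $k$ draws $C$. Then $U_k$ is the set $W\cap\mathcal F_n$ defined by the other $K-1$ early rounds, and $k\notin Z_f$ for $f\in U_k$. The expected number of early nodes with configuration $C$, including their twins, is therefore $z_CT(1+\mathbb E[J])$.

For the late nodes, define $W$ and $J$ by rounds $1,\dots,K-1$, and condition on these rounds. Round $K+1+t$ opens a node with configuration $C$ only if it draws $C$ and some member of $W$ was missed by the $t$ preceding late rounds. By (8), the expected number of such nodes is at most $z_C\lambda(M)$. Such a node $k$ has $U_k\subseteq W\cap\mathcal F_n$, so it needs a twin only if $J=1$.

Altogether, $C$ accounts for at most $z_C(T+\mathbb E[\Gamma])$ nodes of class $g_C$ in expectation, where
$$\Gamma=\lambda(M)+J\,(T+\lambda(M)).$$

**Bounding $\Gamma$.** Let $m=\ell-\ell^{2/3}$. The function $\lambda(x)/x$ decreases for $x\ge1$. Hence, if $M>m$,
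$$\Gamma\le T+2\lambda(M)\le\frac{T+2\lambda(m)}{m}\,M=\big(1+O(\ell^{-1/3})\big)M .$$
If $M\le m$, then $\lambda(M)\le M\le\ell$, and so $\Gamma\le M+J(T+\ell)$.

If $M\le m$ and $J=1$, then by Hall's theorem some stateful $f\in W$ lies in fewer than $m$ of the $K-1$ sets $B_k$. Given $f\in W$, this count is binomial with parameters $K-1$ and $q/(1-q)$. Its mean is at least $\ell$ by (7). By the Chernoff bound, it is below $m=(1-\ell^{-1/3})\ell$ with probability at most $\exp(-\ell^{1/3}/2)$. A union bound over $f$ gives
$$\Pr[J=1,\ M\le m]\le\mathbb E[M]\exp(-\ell^{1/3}/2).$$
Consequently,
$$\mathbb E[\Gamma]\le\big(1+O(\ell^{-1/3})\big)\mathbb E[M]+(T+\ell)\exp(-\ell^{1/3}/2)\le1+O(\ell^{-1/3}).$$

Summing all contributions, we obtain $\mathbb E[E]\le\rho'Y(z)+X(z)$ for a rational $\rho'=\ell+1+O(\ell^{-1/3})$ that depends only on $\omega$. Take $z$ optimal for $\mathrm{LP}(\rho')$, using Lemma 2. The theorem then follows from Proposition 2 and Lemma 1. □
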